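\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\la{\lambda}
\def\vep{\varepsilon}
\def\vph{\varphi}
\def\pa{\partial}
\def\Tm{T_{\min}}
\DeclareMathOperator{\avg}{avg}

\title{A necessary and sufficient condition for local exact boundary
controllability in $C^1$ of 1-D strictly hyperbolic quasilinear systems
with a vanishing characteristic speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coron, Glass and Wang proved that a 1-D strictly hyperbolic quasilinear system
is locally exactly controllable in $C^1$ from the boundary, near an equilibrium
where one characteristic speed vanishes, if the other families can drive this
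speed away from zero. We prove that their condition is also necessary. In
particular, a system with an identically zero speed is never locally exactly
controllable when data and solutions are both taken in $C^1$. This answers, in
that class, a question they left open. The obstruction is a gain of regularity
in wave interactions. For smooth systems of finite type, which include all the
controllable analytic ones, we also show that the minimal control time for
solutions of $C^1$ size at most $\delta$ has the exact order
$\delta^{-\kappa}|\log\delta|^{\ell}$, with explicit $\kappa\in\mathbb Q$ and
$\ell\in\{0,1\}$.
\end{abstract}

\noindent{\bf Keywords:} Quasilinear hyperbolic system, vanishing characteristic
speed, exact boundary controllability, minimal time, resonant interaction

\noindent{\bf 2020 Mathematics Subject Classification:} 35L50, 35L60, 93B05, 93C20

\section{Introduction and main results}

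If no characteristic speed vanishes, a 1-D quasilinear hyperbolic system is
locally exactly controllable from the boundary in the class of $C^1$ solutions
\cite{LiRao}. When a speed is identically zero, exact controllability has been
obtained with the help of internal controls \cite{LiYu,LiRao2}, and partial
controllability with boundary controls alone \cite{WangYu}. Hu and Wang
\cite{HuWang} showed that a linear $2\times2$ system with a zero speed and a zero
order coupling is not null controllable from the boundary; see \cite{WangYang}
for a recent account. For a speed which vanishes at the equilibrium but not
identically, Gugat \cite{Gugat} treated steady states of the Saint-Venant
equations, and Coron, Glass and Wang \cite{CGW} gave a general sufficient
condition for local exact controllability. Entropy solutions form a different
framework. There we mention Glass \cite{Glass} on isentropic gases, and Zhuo, Liu
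and Huang \cite{ZLH}, who characterize controllability to constant states for
small $BV$ solutions of conservation laws with genuinely nonlinear or linearly
degenerate fields, zero speeds being allowed.

In this paper we turn the theorem of \cite{CGW} into a characterization. Under a
finite type assumption, we also find the order of the minimal control time.

Consider the system
\begin{equation}\label{sys}
 \pa_tu+A(u)\pa_xu=0,\qquad (t,x)\in[0,T]\times[0,L],
\end{equation}
where $u$ takes its values in an open ball $\Omega\subset\R^n$ centered at $u^*$,
$n\ge2$, and $A\in C^2(\Omega;\R^{n\times n})$. We assume that $A(u)$ has real
eigenvalues
\begin{equation}\label{strict}
 \la_1(u)<\dots<\la_n(u),\qquad u\in\Omega .
\end{equation}
The left and right eigenvectors $l_i,r_i$ are chosen as regular as $A$, with
$l_ir_j=\delta_{ij}$. Except in Theorem \ref{thm3}, we also assume that, for some $m$,
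\begin{equation}\label{zero}
 \la_m(u^*)=0 .
\end{equation}
As in \cite{CGW}, no boundary condition is imposed: the controls are the traces
of the solution at both ends.

For $\delta>0$, call $T>0$ \emph{admissible} if there is $\nu>0$ with the
following property. Whenever $\|\vph-u^*\|_{C^1([0,L])}\le\nu$ and
$\|\psi-u^*\|_{C^1([0,L])}\le\nu$, system \eqref{sys} has a solution
$u\in C^1([0,T]\times[0,L];\Omega)$ such that
\[
 u(0,\cdot)=\vph,\qquad u(T,\cdot)=\psi,\qquad
 \max_{0\le t\le T}\|u(t,\cdot)-u^*\|_{C^1([0,L])}\le\delta .
\]
Let $\Tm(\delta)\in[0,\infty]$ be the infimum of the admissible times. The system
is \emph{locally exactly controllable} at $u^*$ if $\Tm(\delta)<\infty$ for all
$\delta>0$. Theorem 1.1 of \cite{CGW} says that this is true under the hypothesis
\begin{itemize}
\item[\bf(H)] for every $\vep>0$, some $\alpha\in L^\infty(0,1;\R^{n-1})$ with
$\|\alpha\|_{L^\infty}\le\vep$ gives $\la_m(z(1))\ne0$, where
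\begin{equation}\label{ode}
 z'(s)=\sum_{j\ne m}\alpha_j(s)r_j(z(s)),\qquad z(0)=u^* .
\end{equation}
\end{itemize}
Our first result contains the converse.

\begin{thm}\label{thm1}
Assume \eqref{strict} and \eqref{zero}. The following are equivalent.
\begin{itemize}
\item[(i)] Hypothesis {\rm(H)} holds.
\item[(ii)] The system is locally exactly controllable at $u^*$.
\item[(iii)] For every $\delta>0$, the data $\vph$ which can be steered to $u^*$,
in a time depending on $\vph$, by a $C^1$ solution with $|u-u^*|\le\delta$, form a
non-meager subset of $C^1([0,L];\Omega)$.
\end{itemize}
In particular, if $\la_m\equiv0$ near $u^*$, the system is not locally exactly
controllable at $u^*$.
\end{thm}

Our second result concerns the time. A smooth function is \emph{flat} at a point
if it vanishes there with all its derivatives. We say that the system is of
\emph{finite type} if $A\in C^\infty$ and one of the following holds:
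\begin{itemize}
\item[\bf(F1)] the fields $r_j$, $j\ne m$, are tangent to a smooth hypersurface
$\Sigma\ni u^*$, and $\la_m|_\Sigma$ is not flat at $u^*$;
\item[\bf(F2)] the Lie algebra generated by the fields $r_j$, $j\neq m$, spans
$\R^n$ at $u^*$, and $\la_m$ is not flat at $u^*$.
\end{itemize}
We write $f\asymp g$ if $C^{-1}g\le f\le Cg$ for all small $\delta$, with $C$
independent of $\delta$.

\begin{thm}\label{thm2}
Assume \eqref{strict}, \eqref{zero}, and that the system is of finite type. There
are a rational number $\kappa\ge1$ and $\ell\in\{0,1\}$ such that
\[
 \Tm(\delta)\asymp\delta^{-\kappa}|\log\delta|^{\ell}.
\]
Under {\rm(F1)}, $\kappa$ is the order of vanishing of $\la_m|_\Sigma$ at $u^*$
and $\ell=0$. Under {\rm(F2)}, $\kappa$ and $\ell$ are given by
\eqref{kappa}--\eqref{ell} below.
\end{thm}

Non-integer values of $\kappa$ and the logarithm both occur (see Section
\ref{sec5}). The next proposition covers the usual situations.

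\begin{prop}\label{prop1}
Assume \eqref{strict} and \eqref{zero}.
\begin{itemize}
\item[(a)] If $A$ is analytic and {\rm(H)} holds, the system is of finite type.
\item[(b)] If $A\in C^2$ and $\nabla\la_m(u^*)\cdot r_j(u^*)\ne0$ for some
$j\ne m$, then $\Tm(\delta)\asymp\delta^{-1}$.
\item[(c)] If $A\in C^\infty$ and $\nabla\la_m(u^*)\cdot[r_j,r_k](u^*)\ne0$ for
some $j,k\ne m$, then again $\Tm(\delta)\asymp\delta^{-1}$.
\end{itemize}
\end{prop}

The necessity of (H) and the lower bounds on $\Tm$ come from the following
obstruction, which involves no smallness assumption.

\begin{thm}\label{thm3}
Assume only \eqref{strict}. There is a dense $G_\delta$ set
$\mathcal G\subset C^1([0,L];\Omega)$ with the following property. Let $T>0$ and
let $u\in C^1([0,T]\times[0,L];\Omega)$ solve \eqref{sys}. Suppose that one of
$u(0,\cdot)$, $u(T,\cdot)$ is of class $C^2$ and that the other belongs to
$\mathcal G$. Then no characteristic curve of $u$, of any family, runs from $t=0$
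to $t=T$ inside the strip $0<x<L$.
\end{thm}

\begin{rem}
Remark 1.2 of \cite{CGW} asks whether a system with an identically zero speed can
be controllable from the boundary, even in special cases. Theorem \ref{thm1}
gives a negative answer for the notion of controllability used in that paper. If
the hyperplane field $\ker l_m$ is integrable, this is clear: a function of $u$ is
then constant along vertical lines. Otherwise there may be no such invariant, and
the other families do create $m$-waves (see Model 2 in Section \ref{sec5}). This
is the case in which a new argument is needed. We make no claim about
controllability with a loss of derivatives, where the data are smoother than the
solution.
\end{rem}

\begin{rem}
Suppose instead that all the speeds at $u^*$ are nonzero, and let
$T<L/\min_i|\la_i(u^*)|$. For small $\delta$, every solution with
$|u-u^*|\le\delta$ has a characteristic which stays in $0<x<L$ on $[0,T]$. By
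Theorem \ref{thm3}, $T$ is not admissible. Thus, for small $C^1$ solutions and
$C^1$ data, no nonlinear coupling can shorten the time of \cite{LiRao} as
$\delta\to0$.
\end{rem}

The idea behind Theorem \ref{thm3} is as follows. Two transversal waves create a
wave of a third family through an operation which, at small scales, is a
convolution. A convolution of two bounded functions has summable contributions
from the different dyadic scales, and a generic continuous function does not. The
convolution structure of resonant interactions is known from nonlinear geometric
optics \cite{MR,JMR}. What we add is a bound over arbitrarily many scales at once,
valid for every $C^1$ solution of the quasilinear system, although the
characteristics depend on the solution and are only $C^1$. The use of Baire's
theorem to disprove exact controllability goes back to Ball, Marsden and Slemrod
\cite{BMS}.

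The implication (i)$\Rightarrow$(ii) is the theorem of \cite{CGW}, and our upper
bounds on $\Tm$ use their construction, which is an instance of the return method
\cite{Coron}. To reach the optimal order we apply it to long sequences of small
loops rather than to one short path. These loops follow Carath\'eodory's argument
for Pfaffian equations \cite{Cara}, and they are measured by Taylor expansions in
the spirit of \cite{NSW}.

From now on $u^*=0$, and $c,C$ denote positive constants whose values may vary.
Section \ref{sec2} constructs the control trajectories. Theorems \ref{thm1} and
\ref{thm3} are proved in Section \ref{sec3}, and Theorem \ref{thm2} and
Proposition \ref{prop1} in Section \ref{sec4}. Section \ref{sec5} treats some
models, and Appendix \ref{app} contains the trilinear estimate used in Section
\ref{sec3}.

\section{Construction of the control trajectories}\label{sec2}

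\begin{defn}
Let $\Phi_j^s$ be the flow of $r_j$. A \emph{$\delta$-chain of length $N$} is a
sequence $z_0,\dots,z_N$ with $|z_p|\le\delta$ and
$z_p=\Phi_{j_p}^{s_p}(z_{p-1})$, where $j_p\ne m$ and $|s_p|\le\delta$.
\end{defn}

A $\delta$-chain read backwards is again a $\delta$-chain. Fix
$T_0>\max_{j\ne m}L/|\la_j(0)|$. We use three known results.
\begin{itemize}
\item[(P1)] \cite[Proposition 2.1]{CGW}. There is $C$ such that, for small
$\delta$ and any $\delta$-chain $z_0,z_1$, the system has a solution
$\bar u\in C^2([0,T_0]\times\R)$ which equals $z_0$ on $\{0\}\times[0,L]$, equals
$z_1$ on $\{T_0\}\times[0,L]$, and satisfies
$\|\bar u(t,\cdot)\|_{C^1(\R)}\le C\delta$. It is a simple wave, constant for
large $|x|$.
\item[(P2)] \cite[Proposition 3.1]{CGW}. Data close enough to $\bar u(0,\cdot)$ in
$C^1(\R)$ give a $C^1$ solution on $[0,T_0]\times\R$. This solution tends to
$\bar u$ in $C^1(\R)$, uniformly in $t$, as the data tend to $\bar u(0,\cdot)$.
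\item[(P3)] \cite{LiRao}, in the form used in \cite[Section 3]{CGW}. If no speed
vanishes at $z$ and $T>L/\min_i|\la_i(z)|$, any two states close enough to $z$ in
$C^1([0,L])$ are joined in time $T$ by a $C^1$ solution. This solution is as close
to $z$ in $C^1$ as we wish if the two states are close enough.
\end{itemize}
The first proposition is the construction of \cite{CGW}, with the time made
explicit.

\begin{prop}\label{chain}
There is $C$ such that, for small $\delta$ and every $\delta$-chain
$0=z_0,\dots,z_N$ with $\la_m(z_N)\ne0$,
\[
 \Tm(C\delta)\le C\big(N+|\la_m(z_N)|^{-1}\big).
\]
\end{prop}

\begin{proof}
Let $v$ be close to $z_{p-1}$ in $C^1([0,L])$, and let $\bar u$ be given by (P1)
for the pair $z_{p-1},z_p$. Extend $v-z_{p-1}$ to $\R$ by a bounded linear
extension operator, add the result to $\bar u(0,\cdot)$, apply (P2), and restrict
to $[0,L]$. This steers $v$ in time $T_0$ to a state close to $z_p$.

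By induction, if $\nu$ is small enough (depending on the chain), any $\vph$ with
$\|\vph\|_{C^1}\le\nu$ is steered in time $NT_0$ to a state as close to $z_N$ as we
wish. The $C^1$ norm of the solution stays below $(C+1)\delta$, with $C$ as in (P1).

The system is invariant under $(t,x)\mapsto(-t,L-x)$. Hence the same construction,
applied to $\psi(L-\cdot)$, steers a state close to $z_N$ to $\psi$. We join the
two intermediate states by (P3), in time $1+L/\min_i|\la_i(z_N)|$. At each
junction $u$ and $\pa_xu$ match, and so does $\pa_tu$ by \eqref{sys}. The
resulting solution is therefore $C^1$.
\end{proof}

To build chains we use adapted coordinates. For $\xi=(\xi_j)_{j\ne m}$ and $y$
small, set
\[
 \Psi(\xi,y)=\Phi_1^{\xi_1}\circ\dots\circ\Phi_{m-1}^{\xi_{m-1}}\circ
 \Phi_{m+1}^{\xi_{m+1}}\circ\dots\circ\Phi_n^{\xi_n}\big(y\,r_m(0)\big).
\]
This is a local $C^2$ diffeomorphism. Let $Y$ be the $y$-component of $\Psi^{-1}$.
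For $j\neq m$ define
\begin{gather*}
 F_j(\xi,s,y)=Y\big(\Phi_j^s(\Psi(\xi,y))\big)-y,\qquad
 V_j(\xi,y)=\pa_sF_j(\xi,0,y),\\
 \omega(\delta,y)=\max_{j\ne m}\ \max_{|\xi|,|s|\le\delta}|F_j(\xi,s,y)| .
\end{gather*}
Thus $V_j=(\nabla Y\cdot r_j)\circ\Psi$, and a solution $z=\Psi(\xi,y)$ of
\eqref{ode} satisfies
\begin{equation}\label{yeq}
 y'=\sum_{j\ne m}\alpha_jV_j(\xi,y).
\end{equation}

\begin{lem}\label{loop}
There is $C$ such that, for small $\delta$ and $|y|\le\delta$, the point
$\Psi(0,y)$ is joined
\begin{itemize}
\item[(a)] to $\Psi(\xi,y)$, for $|\xi|\le\delta$, by a $C\delta$-chain of length $n-1$;
\item[(b)] to $\Psi(0,\tilde y)$, for $|\tilde y-y|\le\omega(\delta,y)/2$, by a
$C\delta$-chain of length $2n-1$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from the definition of $\Psi$. For (b), choose $j,\xi,s$ at which
the maximum $\omega(\delta,y)$ is attained. For $0\le\sigma\le1$ let
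$f_\sigma=\mathrm{id}+F_j(\xi,\sigma s,\cdot)$. Since $F_j$ vanishes for $s=0$, we
have $f_0=\mathrm{id}$, $|f_\sigma-\mathrm{id}|\le C\delta$ and
$1/2\le f_\sigma'\le2$ on a fixed neighborhood of $0$.

Go from $\Psi(0,y)$ to $\Psi(\xi,y)$, apply $\Phi_j^{\sigma s}$, and return to the
axis $\xi=0$ in $n-1$ steps. This chain ends at $\Psi(0,f_\sigma(y))$. Reversing
the corresponding chain from $\Psi(0,f_\sigma^{-1}(y))$, we also reach that point.
The numbers $f_1(y)-y$ and $f_1^{-1}(y)-y$ have opposite signs and modulus at
least $\omega(\delta,y)/2$. We conclude by continuity in $\sigma$.
\end{proof}

The next proposition shows that the size of the control in (H) plays no role. It
is enough that the trajectory remain near $0$.

\begin{prop}\label{equiv}
Hypothesis {\rm(H)} is equivalent to each of the following.
\begin{itemize}
\item[\rm(H$'$)] For every $\delta>0$, some $\alpha\in L^\infty$, of any size,
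gives a solution of \eqref{ode} with $|z|\le\delta$ on $[0,1]$ and
$\la_m(z(1))\ne0$.
\item[\rm(H$''$)] For every $\delta>0$, a $\delta$-chain of length at most $3n-2$
joins $0$ to a point where $\la_m\ne0$.
\end{itemize}
\end{prop}

\begin{proof}
A $\delta$-chain of length $N$ starting at $0$ is followed by a solution of
\eqref{ode} with $\|\alpha\|_{L^\infty}\le N\delta$. Hence (H$''$) implies (H).
Clearly (H) implies (H$'$). Now assume (H$'$).

Suppose that $\omega(\delta_1,0)=0$ for some $\delta_1>0$. Then $V_j(\xi,0)=0$, so
$|V_j(\xi,y)|\le C|y|$ near $0$. By \eqref{yeq} and Gronwall's lemma, the solutions
in (H$'$) have $y\equiv0$ when $\delta$ is small. So $z(1)=\Psi(\xi,0)$ with
$|\xi|\le C\delta$, and Lemma \ref{loop}(a) gives (H$''$).

Otherwise $\omega(\delta,0)>0$ for all small $\delta$. By Lemma \ref{loop}, the
endpoints of the $C\delta$-chains of length $3n-2$ starting at $0$ fill a
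neighborhood of $0$. By (H$'$), this neighborhood contains a point where
$\la_m\ne0$.
\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm3}}\label{sec3}

Until the proof of Theorem \ref{thm1} we assume only \eqref{strict}, and $m$ is an
arbitrary family.

The dyadic intervals of generation $j$ are obtained by cutting $[0,L]$ into $2^j$
equal closed intervals. Let $I^-$ and $I^+$ be the left and right halves of $I$.
Given a dyadic interval $I_0$ and an integer $N$ at least equal to its generation,
let $\mathcal D_N$ be the set of dyadic intervals $I\subset I_0$ whose generation
lies between $N$ and $2N$. We set
\[
 \Delta_If=\int_{I^-}f-\int_{I^+}f,\qquad
 S_N(f;I_0)=\sum_{I\in\mathcal D_N}|\Delta_If| .
\]

\begin{lem}\label{generic}
Let $\mathcal G$ be the set of $\psi\in C^1([0,L];\Omega)$ such that
\[
 \sup_NS_N\big(l_m(\psi)\psi';I_0\big)=\infty
\]
for every family $m$ and every dyadic interval $I_0$. Then $\mathcal G$ is a dense
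$G_\delta$ set, and it is invariant under $\psi\mapsto\psi(L-\cdot)$.
\end{lem}

\begin{proof}
The invariance is clear. Fix $m$, $I_0$ and an integer $M$. The set of $\psi$ for
which the supremum is at most $M$ is closed. By Baire's theorem it suffices to show
that its interior is empty.

Suppose that $\psi$ is an interior point, and let $v_k=l_k(\psi)\psi'$. For small
$f\in C^0([0,L])$, solve
\[
 \psi_f'=\sum_kv_k\,r_k(\psi_f)+f\,r_m(\psi_f),\qquad\psi_f(0)=\psi(0).
\]
Then $l_m(\psi_f)\psi_f'=v_m+f$, and $\psi_f\to\psi$ in $C^1$ as
$\|f\|_\infty\to0$. Since $S_N$ is a seminorm, $S_N(f;I_0)\le2M$ for all $N$ when
$\|f\|_\infty$ is small enough. Hence $S_N(f;I_0)\le C\|f\|_\infty$ for all
continuous $f$, with $C$ independent of $N$. By dominated convergence this also
holds for step functions.

Now $R=\sum_{I\in\mathcal D_N}(1_{I^-}-1_{I^+})$ is a sum of $N+1$ distinct
Rademacher functions on $I_0$. Khinchin's inequality gives
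\[
 S_N(\operatorname{sign}R;I_0)\ge\int_{I_0}|R|\ge c\,|I_0|\sqrt{N+1},
\]
which is a contradiction for large $N$.
\end{proof}

Let $u\in C^1([0,T]\times[0,L];\Omega)$ solve \eqref{sys}, and put
$w_i=l_i(u)\pa_xu$. Suppose that, for every $x$ in a dyadic interval $I_0$, the
$m$-characteristic $X(\cdot\,;x)$ with $X(T;x)=x$ is defined on $[0,T]$ and stays
in $(0,L)$. For $I\subset I_0$ write $I(t)=X(t;I)$. The flow is $C^1$, so
$C^{-1}|I|\le|I(t)|\le C|I|$. The constants may now depend on $u$, $T$ and $I_0$,
but never on $I$ or $N$.

We first recall the equations of the waves \cite{John}, in a form valid for $C^1$
solutions. Let $\theta$ be a $C^1$ one-form on $\Omega$, let $u^\#\theta$ be its
pullback, and let $D$ be a region with piecewise $C^1$ boundary. Approximating $u$
in $C^1$ by smooth maps, we get Stokes' formula
\begin{equation}\label{stokes}
 \int_{\pa D}u^\#\theta=\iint_Dd\theta(u)(\pa_tu,\pa_xu)\,dt\,dx .
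\end{equation}
For $\theta_i=l_i(u)\,du$ we have
\begin{gather}
 u^\#\theta_i=w_i\,(dx-\la_i\,dt),\label{pull}\\
 d\theta_i(\pa_tu,\pa_xu)=R_i:=\sum_{k<l}\Gamma_{ikl}(u)w_kw_l,\qquad
 \Gamma_{ikl}=(\la_l-\la_k)\,d\theta_i(r_k,r_l)\in C^1 .\nonumber
\end{gather}
Apply \eqref{stokes} between two $i$-characteristics and let their distance tend to
zero. If $J_i$ is the Jacobian of the $i$-th flow, we find that, along
$i$-characteristics,
\begin{equation}\label{waves}
 \frac d{dt}(w_iJ_i)=R_iJ_i,\qquad \frac d{dt}J_i=\pa_x[\la_i(u)]\,J_i .
\end{equation}
In particular, $w_i$ is uniformly Lipschitz along the $i$-characteristics.

The following trilinear estimate is proved in Appendix \ref{app}.

\begin{prop}\label{tri}
For $I\in\mathcal D_N$ let
\begin{equation}\label{Theta}
 \Theta_I(t,x)=c_I^-(t)1_{I^-(t)}(x)-c_I^+(t)1_{I^+(t)}(x).
\end{equation}
Assume that $\|c_I^\pm\|_{W^{1,\infty}(0,T)}\le M$ and that
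$\int\Theta_I(t,x)\,dx=0$ for all $t$. Let $k,l,m$ be distinct and
$\Gamma\in C^1(\Omega)$. Then, for large $N$,
\[
 \Big|\sum_{I\in\mathcal D_N}\int_0^T\!\!\int_0^L\Theta_I\,\Gamma(u)w_kw_l\,dx\,dt\Big|\le C,
\]
where $C$ depends only on $A$, $u$, $T$, $I_0$, $\Gamma$ and $M$.
\end{prop}

We deduce from it the gain of regularity.

\begin{prop}\label{gain}
In the above setting, if $u(0,\cdot)\in C^2$, then
$\sup_NS_N(w_m(T,\cdot);I_0)<\infty$.
\end{prop}

\begin{proof}
\emph{Step 1: integrating factors.} Write
\[
 R_m=Q+b_1w_m,\qquad \pa_x[\la_m(u)]=q(u)w_m+b_2 .
\]
Here $Q$ collects the terms of $R_m$ with $k,l\ne m$, and
$q=\nabla\la_m\cdot r_m$. For $\iota=1,2$, the function $b_\iota$ has the form
$\sum_{k\ne m}b_{\iota k}(u)w_k$ with $b_{\iota k}\in C^1$. On the tube
$\{(t,x):x\in I_0(t)\}$ define
\[
 \beta_\iota(t,X(t;x))=\int_0^tb_\iota(s,X(s;x))\,ds .
\]
These functions are Lipschitz along the $m$-characteristics. They are also
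Lipschitz in $x$. Indeed, by \eqref{pull}, along an $m$-characteristic
$b_\iota\,dt$ is the pullback of the $C^1$ form
\[
 \sum_{k\ne m}\frac{b_{\iota k}}{\la_m-\la_k}\,\theta_k .
\]
Apply \eqref{stokes} to this form on the region lying between two
$m$-characteristics and between the times $0$ and $t$. The area integral and the
integrals over the two horizontal sides are bounded by $C$ times the distance of
the characteristics at time $t$. This proves the claim.

For an interval $I\subset I_0$ put
\[
 W_I(t)=\int_{I(t)}e^{-\beta_1}w_m\,dx,\qquad P_I(t)=\int_{I(t)}e^{-\beta_2}\,dx .
\]
By \eqref{waves},
\begin{equation}\label{WP}
 W_I'=\int_{I(t)}e^{-\beta_1}Q\,dx,\qquad
 P_I'=\int_{I(t)}e^{-\beta_2}q(u)w_m\,dx .
\end{equation}

\emph{Step 2: comparison of two adjacent tubes.} Fix a dyadic interval
$I\subset I_0$, and let $a_\pm=W_{I^\pm}/P_{I^\pm}$. These functions are uniformly
bounded. Let $E(t)$ and $\tilde q(t)$ be the values of $e^{\beta_2-\beta_1}$ and of
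$q(u)e^{\beta_1-\beta_2}$ on the characteristic through the midpoint of $I$. Let
$\avg_\pm$ denote the mean value over $I^\pm(t)$. By Step 1, the functions
$\beta_1$, $\beta_2$ and $q(u)$ vary by $O(|I|)$ on $I(t)$. Hence \eqref{WP} gives
\begin{gather}
 a_\pm=E\avg_\pm w_m+O(|I|),\label{a1}\\
 a_\pm'=E\avg_\pm Q-\tilde q\,a_\pm^2+O(|I|).\nonumber
\end{gather}
Subtracting, we obtain a linear equation for $a_--a_+$:
\[
 (a_--a_+)'=-\tilde q\,(a_-+a_+)(a_--a_+)+E\,(\avg_-Q-\avg_+Q)+O(|I|).
\]
Since $w_m(0,\cdot)$ is Lipschitz, \eqref{a1} gives $(a_--a_+)(0)=O(|I|)$. We
integrate the equation and use \eqref{a1} at $t=T$. The result is
\[
 \Delta_Iw_m(T,\cdot)=\int_0^TG_I(t)\,|I|\,(\avg_-Q-\avg_+Q)\,dt+O(|I|^2),
\]
where
\[
 G_I(t)=\frac{E(t)}{2E(T)}\exp\Big(-\int_t^T\tilde q\,(a_-+a_+)\,ds\Big).
\]
The functions $G_I$ are uniformly bounded in $W^{1,\infty}(0,T)$. So are the
functions $c_I^\pm=G_I|I|/|I^\pm(t)|$, because $\frac d{dt}|I^\pm(t)|=O(|I|)$. With
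these coefficients in \eqref{Theta}, we have $\int\Theta_I\,dx=0$ and
\[
 \Delta_Iw_m(T,\cdot)=\int_0^T\!\!\int_0^L\Theta_I\,Q\,dx\,dt+O(|I|^2).
\]

\emph{Step 3: summation.} Multiply the last identity by the sign of its left-hand
side, and sum over $I\in\mathcal D_N$. The sum of $|I|^2$ over all dyadic intervals
is finite. The signs can be absorbed into $c_I^\pm$. Proposition \ref{tri}, applied
to each term of $Q$, then bounds $S_N(w_m(T,\cdot);I_0)$ independently of $N$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm3}.} Take $\mathcal G$ from Lemma
\ref{generic}. Using $(t,x)\mapsto(T-t,L-x)$ if necessary, we may assume that
$u(0,\cdot)\in C^2$ and $u(T,\cdot)\in\mathcal G$. Suppose that an
$m$-characteristic stays in $(0,L)$ on $[0,T]$. By continuous dependence, so do all
the $m$-characteristics ending in some dyadic interval $I_0$. Proposition
\ref{gain} then contradicts the definition of $\mathcal G$. \qed

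\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.} Propositions \ref{equiv} and
\ref{chain} show that (i) implies (ii). If (ii) holds, the set in (iii) contains an
open ball, so it is not meager.

Assume (iii) and fix $\delta>0$. Some $\vph\in\mathcal G$ is steered to $0$, in some
time $T$, by a solution with $|u|\le\delta$. Let $X$ be the backward
$m$-characteristic from $(T,L/2)$. By Theorem \ref{thm3} it reaches $x=0$ or $x=L$,
so its speed is nonzero at some time. The curve $z(t)=u(t,X(t))$ satisfies
$z(T)=0$, $|z|\le\delta$, and
\begin{equation}\label{horiz}
 z'=\pa_tu+\la_m\pa_xu=\sum_{j\ne m}(\la_m-\la_j)\,w_j\,r_j(z).
\end{equation}
Reversing and rescaling time, we obtain (H$'$). Proposition \ref{equiv} gives (i).
\qed

\section{Proof of Theorem \ref{thm2}}\label{sec4}

For a smooth function $f(\zeta,y)$ defined near the origin of $\R^d\times\R$, let
\[
 \mathcal E(f)=\{(a,b):\ \pa_\zeta^\beta\pa_y^bf(0)\ne0\text{ for some }\beta
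 \text{ with }|\beta|=a\}.
\]
For $0\le\eta\le\delta\le1$ set
\[
 [f](\delta,\eta)=\max_{(a,b)\in\mathcal E(f)}\delta^a\eta^b ,
\]
with $\max\emptyset=0$ and $0^0=1$. Only the finitely many minimal pairs of
$\mathcal E(f)$ matter in this maximum.

\begin{lem}\label{taylor}
For each integer $D$ there are $c,C>0$ such that, for small $\delta$ and
$|y|\le\delta$,
\[
 c\,[f](\delta,|y|)-C\delta^D\le\max_{|\zeta|\le\delta}|f(\zeta,y)|
 \le C\,[f](\delta,|y|)+C\delta^D .
\]
\end{lem}

\begin{proof}
Let $P=\sum_\beta\zeta^\beta P_\beta(y)$ be the Taylor polynomial of $f$ of degree
$D$. Then $|f-P|\le C\delta^D$ and $[P]\le[f]\le[P]+\delta^D$. All norms on the
polynomials in $\zeta$ of degree at most $D$ are equivalent. After rescaling
$\zeta$, this gives
\[
 \max_{|\zeta|\le\delta}|P(\zeta,y)|\asymp\max_\beta\delta^{|\beta|}|P_\beta(y)| .
\]
A nonzero $|P_\beta(y)|$ is comparable, for small $y$, to $|y|^{b}$, where $b$ is
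its order of vanishing at $0$. So the right-hand side is comparable to
$[P](\delta,|y|)$.
\end{proof}

Assume now that the system is of finite type. Put $\Lambda=\la_m\circ\Psi$ and
\begin{gather}
 g(\delta,\eta)=\delta\max_{j\ne m}[V_j](\delta,\eta),\qquad
 h(\delta,\eta)=[\Lambda](\delta,\eta),\nonumber\\
 \tau(\delta)=\inf_{0\le\eta\le\delta}
 \Big(\int_0^\eta\frac{dy}{g(\delta,y)}+\frac1{h(\delta,\eta)}\Big),\label{tau}
\end{gather}
with $1/0=\infty$ and with the integral equal to $0$ when $\eta=0$. The two terms
in \eqref{tau} will measure the time needed to reach the level $y=\eta$ and the
time that an $m$-characteristic then needs to leave the interval. Both $g$ and $h$
are nondecreasing in $\eta$.

Under (F1), $\Sigma$ is invariant under the flows $\Phi_j$, $j\neq m$, so it
coincides with $\{Y=0\}$ near $0$. Hence $V_j(\xi,0)=0$ and
$g(\delta,y)\le y$. The integral in \eqref{tau} diverges for $\eta>0$, so
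\begin{equation}\label{tauF1}
 \tau(\delta)=1/h(\delta,0)=\delta^{-\kappa},
\end{equation}
where $\kappa$ is the order of vanishing of $\la_m|_\Sigma$.

Under (F2), there is an integer $r$ such that
\begin{equation}\label{r}
 g(\delta,0)=\delta^r .
\end{equation}
To see this, let $\mathcal I$ be the ideal of the smooth germs whose restriction to
$\{Y=0\}$ is flat at $0$. If \eqref{r} fails, all the functions $\nabla Y\cdot r_j$,
$j\neq m$, belong to $\mathcal I$. Writing $r_j$ in the coordinates $(\xi,y)$, we
see that it maps $\mathcal I$ into itself. The same is then true of every iterated
bracket. Since $Y\in\mathcal I$, all these brackets have a zero $y$-component at
$0$, which contradicts (F2).

Still under (F2), define for $p\ge1$
\begin{gather*}
 \gamma(p)=\min\Big\{a+1+(b-1)p:\ (a,b)\in\bigcup_{j\ne m}\mathcal E(V_j)\Big\},\\
 \gamma^*(p)=\max_{p'\ge p}\gamma(p'),\qquad
 \mu(p)=\min\{a+bp:\ (a,b)\in\mathcal E(\Lambda)\}.
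\end{gather*}
The function $\gamma$ is concave and piecewise affine. It has finitely many pieces,
its slopes are integers, and by \eqref{r} the last slope is $-1$. Let $[p_1,p_2]$ be
the set on which $\gamma$ is maximal. The function $\mu$ is continuous and
nondecreasing, and $\mu\ge1$. We define
\begin{gather}
 \kappa=\min_{p\ge1}\max\{\gamma^*(p),\mu(p)\},\label{kappa}\\
 \ell=1\ \text{ if }p_1<p_2\text{ and }\gamma(p_2)=\kappa<\mu(p_2),
 \qquad\ell=0\ \text{ otherwise.}\label{ell}
\end{gather}
The minimum in \eqref{kappa} is attained, because $\gamma^*<\mu$ for large $p$. It
is at least $1$, and it is rational because all the affine pieces have rational
coefficients.

\begin{lem}\label{asym}
Under {\rm(F2)}, $\tau(\delta)\asymp\delta^{-\kappa}|\log\delta|^\ell$.
\end{lem}

\begin{proof}
By continuity we may restrict \eqref{tau} to $\eta=\delta^p$, $1\le p<\infty$. Then
$1/h=\delta^{-\mu(p)}$. Let $\rho(p)$ be the length of $[p_1,p_2]\cap[p,\infty)$.
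Outside $[p_1,p_2]$ the slopes of $\gamma$ have modulus at least $1$, and to the
right of $p_2$ they equal $-1$. Therefore, uniformly in $p$,
\[
 \int_0^{\delta^p}\frac{dy}{g(\delta,y)}
 =|\log\delta|\int_p^\infty\delta^{-\gamma(p')}dp'
 \asymp\delta^{-\gamma^*(p)}\big(1+\rho(p)|\log\delta|\big).
\]
It follows that $c\,\delta^{-\kappa}\le\tau(\delta)\le C\delta^{-\kappa}|\log\delta|$.

Suppose that $\ell=1$. Choose $p_3\in(p_1,p_2)$ with $\mu(p_3)>\kappa$. For
$p\le p_3$ the integral is at least $c\,\delta^{-\kappa}|\log\delta|$. For
$p\ge p_3$ we have $1/h\ge\delta^{-\mu(p_3)}$, which is larger still. This proves
the lemma in this case.

If some minimizer $p$ in \eqref{kappa} has $\rho(p)=0$ or $\gamma^*(p)<\kappa$, then
$\tau(\delta)\le C\delta^{-\kappa}$. If there is no such minimizer, then $p_1<p_2$,
$\gamma(p_2)=\kappa$, and $p_2$ is not a minimizer. So $\mu(p_2)>\kappa$ and
$\ell=1$. This proves the lemma when $\ell=0$.
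\end{proof}

\noindent{\bf Proof of Theorem \ref{thm2}.} By \eqref{tauF1} and Lemma \ref{asym},
it suffices to prove that
\[
 \Tm(\delta)\ge c\,\tau(C\delta)\qquad\text{and}\qquad\Tm(C\delta)\le C\tau(\delta).
\]
We use Lemma \ref{taylor} with $D>\kappa+1$ and, under (F2), also $D>r$.

\emph{Lower bound.} Let $T$ be admissible for $\delta$. Take $\vph=0$ and a small
$\psi\in\mathcal G$, and let $u$ be a corresponding solution. By Theorem \ref{thm3},
the $m$-characteristic $X$ from $(0,L/2)$ reaches $x=0$ or $x=L$ at some time
$t_1\le T$. On $[0,t_1]$ write $z(t)=u(t,X(t))=\Psi(\xi(t),y(t))$. Then
$|\xi|,|y|\le\delta':=C\delta$. By \eqref{horiz}, equation \eqref{yeq} holds with
$|\alpha|\le C\delta$.

Let $\eta=\max_{[0,t_1]}|y|$. Under (F1), Gronwall's lemma gives $\eta=0$. Under
(F2), Lemma \ref{taylor} and \eqref{r} give $|y'|\le Cg(\delta',|y|)$. In both cases
\[
 \int_0^\eta\frac{dy}{g(\delta',y)}\le CT .
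\]
Lemma \ref{taylor} also gives
\[
 \frac L2\le\int_0^{t_1}|\la_m(z(t))|\,dt\le CT\big(h(\delta',\eta)+\delta'^D\big).
\]
So either $1/h(\delta',\eta)\le CT$ or $\delta'^{-D}\le CT$. In both cases
$\tau(\delta')\le CT$.

\emph{Upper bound.} Choose $\eta\in[0,\delta]$ for which the expression in
\eqref{tau} is at most $2\tau(\delta)$. We first join $0$ to $\Psi(0,\eta)$. There
is nothing to do if $\eta=0$, so we may assume (F2).

If $(a,b)\in\mathcal E(V_j)$, then $(a+1,b)\in\mathcal E(F_j)$, where now
$\zeta=(\xi,s)$. By Lemma \ref{taylor} and \eqref{r}, there is $c_1>0$ such that
\[
 \omega(\delta,y)\ge2c_1g(\delta,y),\qquad0\le y\le\delta .
\]
Set $y_0=0$ and $y_{k+1}=\min\{\eta,\,y_k+c_1g(\delta,y_k)\}$. Lemma \ref{loop}(b)
joins $\Psi(0,y_k)$ to $\Psi(0,y_{k+1})$ by a $C\delta$-chain of length $2n-1$.

The function $g(\delta,\cdot)$ is Lipschitz on $[0,\delta]$, uniformly in $\delta$.
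Hence $g(\delta,y)\le Cg(\delta,y_k)$ on $[y_k,y_{k+1}]$. Each step with
$y_{k+1}<\eta$ thus contributes at least a fixed $c>0$ to the integral in
\eqref{tau}. So $\eta$ is reached after at most $1+C\tau(\delta)$ steps.

Finally, $h(\delta,\eta)\ge1/(2\tau(\delta))$ and $\delta^D\tau(\delta)\to0$. By
Lemma \ref{taylor}, some $|\xi|\le\delta$ satisfies
$|\Lambda(\xi,\eta)|\ge c/\tau(\delta)$. Using Lemma \ref{loop}(a), we obtain a
$C\delta$-chain of length at most $C\tau(\delta)$ from $0$ to a point where
$|\la_m|\ge c/\tau(\delta)$. Proposition \ref{chain} concludes the proof. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{prop1}.} (a) By Nagano's theorem
\cite{Nagano}, a Lie algebra of analytic vector fields has an analytic integral
manifold through each point. For the algebra generated by the $r_j$, $j\neq m$, the
manifold through $0$ has dimension $n-1$ or $n$. It contains the solutions of
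\eqref{ode} with small controls. By (H), the restriction of $\la_m$ to it is not
identically zero near $0$. Being analytic, this restriction is not flat. This gives
(F1) or (F2).

(b) As in the lower bound above, an $m$-characteristic must travel the distance
$L/2$, and its speed is at most $C\delta$. So $\Tm(\delta)\ge c/\delta$; this holds
for every $A\in C^2$. For the upper bound, apply Proposition \ref{chain} to the
chain $0,\Phi_j^\delta(0)$.

(c) By (b), we may assume that $\nabla\la_m(0)$ annihilates all the $r_i(0)$,
$i\ne m$. Then $[r_j,r_k](0)$ is not in their span, and (F2) holds. Moreover
$\pa_y\Lambda(0)\ne0$ and $\pa_{\xi_j}V_k(0)-\pa_{\xi_k}V_j(0)\ne0$. Hence
$h(\delta,\eta)\ge\eta$ and $g\ge\delta^2$. Taking $\eta=\delta$ in \eqref{tau}, we
get $\tau(\delta)\le2/\delta$. So $\kappa=1$ and $\ell=0$. \qed

\section{Some models}\label{sec5}

\noindent{\bf Model 1:} the physical systems of \cite[Section 4]{CGW}. These are the
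Saint-Venant equations at a critical state, isentropic gas dynamics (with adiabatic
exponent between $1$ and $3$) at a sonic state, full polytropic gas dynamics in
Eulerian coordinates at rest, and the Aw--Rascle traffic models at the states where
one of the two speeds vanishes. In each case the condition of Proposition
\ref{prop1}(b) is verified in \cite{CGW}. Therefore $\Tm(\delta)\asymp\delta^{-1}$
for all of them.

\medskip
The remaining models have $n=3$, $m=2$, $u^*=0$, and the form
\[
 \pa_tu_1-\pa_xu_1=0,\qquad
 \pa_tu_2+\la\,\pa_xu_2+(1-\la)V\pa_xu_3=0,\qquad
 \pa_tu_3+\pa_xu_3=0 .
\]
Here $\la=\la(u_2)$ and $V=V(u_1,u_2)$, with $\la(0)=0$ and $V(0,\cdot)=0$. The
speeds are $-1,\la,1$, and the eigenvectors are $r_1=(1,0,0)^{tr}$,
$r_2=(0,1,0)^{tr}$, $r_3=(0,V,1)^{tr}$. Hence $\Psi(\xi,y)=(\xi_1,y,\xi_3)$,
$V_1=0$ and $V_3=V$.

\medskip
\noindent{\bf Model 2:} $\la\equiv0$ and $V=u_1$. Since $[r_1,r_3]=r_2$, any two
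constant states near $0$ are joined by a chain, and hence by a solution. So no
nonconstant function of the state is conserved. Nevertheless, by Theorem
\ref{thm3}, no datum in $\mathcal G$ can be steered to $0$ by a $C^1$ solution with
values in $\Omega$, in any time.

\medskip
\noindent{\bf Model 3:} $\la=u_2^{\,b}$ and $V=u_1^{\,k}$, with integers
$k\ge b\ge1$. Condition (F2) holds, $\gamma(p)=k+1-p$ and $\mu(p)=bp$. Thus
\[
 \Tm(\delta)\asymp\delta^{-b(k+1)/(b+1)} .
\]
For instance, $b=1$ and $k=2$ give $\delta^{-3/2}$.

\medskip
\noindent{\bf Model 4:} $\la=u_2$ and $V=u_1^4+u_1u_2$. Condition (F2) holds,
$\gamma(p)=\min\{5-p,2\}$ and $\mu(p)=p$. So $[p_1,p_2]=[1,3]$, $\kappa=2<\mu(3)$,
and
\[
 \Tm(\delta)\asymp\delta^{-2}|\log\delta| .
\]

\appendix
\section{Proof of Proposition \ref{tri}}\label{app}

Let $\vep=2^{-N}$, so that $(N+1)\vep\le1$. The intervals of $\mathcal D_N$ have
lengths between $L\vep^2$ and $L\vep$. We cut the tube into boxes of size $\vep$, on
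which the characteristics are straight up to $O(\vep^2)$.

\medskip
\emph{Step 1: localization.} For each dyadic interval $K\subset I_0$ of generation
$N$, set
\[
 \Theta^K=\sum_{I\in\mathcal D_N,\ I\subset K}\Theta_I .
\]
Almost every point lies in at most $N+1$ intervals of $\mathcal D_N$, so
$|\Theta^K|\le C(N+1)$ almost everywhere. Let $\chi(s)=\max\{1-|s|,0\}$, and insert
the partition of unity
\[
 \sum_{t_0\in\vep\mathbb Z}\chi\big((t-t_0)/\vep\big)=1 .
\]
The times $t_0$ for which $[t_0-2\vep,t_0+2\vep]\not\subset[0,T]$ contribute at most
$C(N+1)\vep\le C$ in total. At most $C\vep^{-2}$ pairs $(K,t_0)$ remain. It is
therefore enough to prove that, for each of them,
\begin{equation}\label{goal}
 \mathcal J:=\iint\chi\big((t-t_0)/\vep\big)\,\Theta^K\,\Gamma(u)w_kw_l\,dx\,dt=O(\vep^2).
\end{equation}
Fix such a pair. Move the origin to a point of $\{t_0\}\times K(t_0)$, and put
$\la_i^0=\la_i(u(0,0))$ and $H=\Theta^K(0,\cdot)$.

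\medskip
\emph{Step 2: bounds on $H$.} There are $2^{j-N}$ dyadic intervals $I\subset K$ of
generation $j$. For each of them, $\Theta_I(0,\cdot)$ has mean zero, has supremum
and total variation at most $C$, and is supported in an interval of length at most
$C2^{-j}$. Its Fourier transform is thus bounded by
$C\min\{4^{-j}|\zeta|,|\zeta|^{-1}\}$. Summing over $I$ and over $N\le j\le2N$, we get
\begin{equation}\label{Hhat}
 |\widehat H(\zeta)|\le C\vep\sum_j\min\{2^{-j}|\zeta|,\,2^j|\zeta|^{-1}\}\le C\vep .
\end{equation}
The point is that this bound does not grow with the number of generations. We also
have
\begin{equation}\label{Hvar}
 \|H\|_\infty\le C(N+1),\qquad
 \operatorname{TV}(H)\le C\sum_{j=N}^{2N}2^{j-N}\le C/\vep .
\end{equation}

\emph{Step 3: freezing the coefficients.} Let $B=\{|t|\le2\vep,\ |x|\le C_1\vep\}$.
We choose $C_1$, independently of $N$, $K$ and $t_0$, so that the supports of
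$\chi(t/\vep)\Theta^K(t,x)$ and $\chi(t/\vep)H(x-\la_m^0t)$ lie in
$|x|\le(C_1-1)\vep$. The tube over $I_0$ is at a positive distance from the lateral
boundary. So, for large $N$, the characteristics through the points of $B$ remain in
the domain for $|t|\le2\vep$.

Let $X_i(t,x)$ be the position at time $0$ of the $i$-characteristic through
$(t,x)\in B$. Since $\la_i(u)$ is $C^1$, we have on $B$
\begin{equation}\label{feet}
 X_i=x-\la_i^0t+O(\vep^2),\qquad
 \pa_xX_i=1+O(\vep),\qquad \pa_tX_i=-\la_i^0+O(\vep).
\end{equation}
For $i=k,l$, let $f_i$ equal $w_i(0,\cdot)$ on the interval $X_i(B)$ and $0$
elsewhere. Then $f_i$ is bounded and $\|f_i\|_{L^2}\le C\vep^{1/2}$. By
\eqref{waves}, $w_i=f_i(X_i)+O(\vep)$ on $B$.

Next, $x\in I^\pm(t)$ if and only if $X_m(t,x)\in I^\pm(0)$, and the coefficients
$c_I^\pm$ are Lipschitz. Hence $\Theta^K=H(X_m)+O((N+1)\vep)$ almost everywhere on
$B$. Since $\Gamma(u)=\Gamma(u(0,0))+O(\vep)$ and $|B|\le C\vep^2$, we obtain
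\[
 \mathcal J=\Gamma(u(0,0))\iint_B\chi(t/\vep)H(X_m)f_k(X_k)f_l(X_l)\,dx\,dt+O(\vep^2).
\]

\emph{Step 4: characteristic coordinates.} Put
\[
 \vartheta=\frac{\la_l^0-\la_m^0}{\la_l^0-\la_k^0},\qquad
 Z(a,b)=\chi\Big(\frac{a-b}{\vep(\la_l^0-\la_k^0)}\Big)\,H\big(\vartheta a+(1-\vartheta)b\big).
\]
By \eqref{strict} and the compactness of the range of $u$, the numbers
$|\vartheta|$, $|1-\vartheta|$ and $|\la_l^0-\la_k^0|$ lie between two positive
constants. The function $Z$ is defined so that
\[
 Z(x-\la_k^0t,\,x-\la_l^0t)=\chi(t/\vep)H(x-\la_m^0t).
\]
By \eqref{feet}, both $X_m$ and $\vartheta X_k+(1-\vartheta)X_l$ are within $C\vep^2$
of $x-\la_m^0t$. Let $o(s)$ be the oscillation of $H$ on $[s-C\vep^2,s+C\vep^2]$.
Then
\[
 |\chi(t/\vep)H(X_m)-Z(X_k,X_l)|\le C(N+1)\vep+o(x-\la_m^0t).
\]
By \eqref{Hvar}, $\int_\R o(s)\,ds\le C\vep^2\operatorname{TV}(H)\le C\vep$. So the
left-hand side has integral $O(\vep^2)$ over $B$.

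By \eqref{feet}, the map $(X_k,X_l)$ differs from the invertible linear map
$(x-\la_k^0t,\,x-\la_l^0t)$ by $O(\vep^2)$, and their differentials differ by
$O(\vep)$. For large $N$ it is therefore injective on the convex set $B$, and its
Jacobian has modulus $|\la_l^0-\la_k^0|+O(\vep)$. The preimage of the support of $Z$
under the linear map is at distance at least $\vep$ from $\pa B$. By the contraction
principle, the image of $B$ under $(X_k,X_l)$ contains this support. Changing
variables, and using \eqref{Hvar} for the error in the Jacobian, we find
\begin{equation}\label{model}
 |\mathcal J|\le C\Big|\iint_{\R^2}Z(a,b)f_k(a)f_l(b)\,da\,db\Big|+C\vep^2 .
\end{equation}

\emph{Step 5: Plancherel's theorem.} The function $\chi$ is the Fourier transform of
a probability density, the Fej\'er kernel. Hence the integral in \eqref{model} is an
average of integrals
\[
 \iint H\big(\vartheta a+(1-\vartheta)b\big)\tilde f_k(a)\tilde f_l(b)\,da\,db
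 =\frac1{2\pi}\int\widehat H(\zeta)\,\widehat{\tilde f_k}(-\vartheta\zeta)\,
 \widehat{\tilde f_l}\big(-(1-\vartheta)\zeta\big)\,d\zeta ,
\]
where $\tilde f_i$ is the product of $f_i$ by an exponential of modulus one. By
\eqref{Hhat}, the Cauchy--Schwarz inequality and Plancherel's theorem, each of them
is bounded by
\[
 C\,\|\widehat H\|_\infty\|f_k\|_{L^2}\|f_l\|_{L^2}\le C\vep^2 .
\]
This proves \eqref{goal}, and with it Proposition \ref{tri}. \qed

\end{document}
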